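# Leading Constants for the Age of Gossip With Intermittent Full Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ gossiping nodes whose topology is driven by a finite continuous time Markov chain (CTMC) with constant rates, one state of which is the fully connected network. Srivastava, Maranzatto and Ulukus showed that the source generates $\Theta(\log n)$ versions while one update floods such a network. We determine this number up to its random fluctuations, under a gap condition. The condition holds in each of three cases: the topologies share a transitive symmetry group; the union of the other topologies has subexponential growth; or incoming rates obey the same budget as outgoing rates and the network is fully connected more than half of the time. For an update given to a uniformly random node, the number is $\lambda_e(\alpha^{-1}\log n+\tau)+O_p(\sqrt{\log n})$. Here $\lambda_e$ is the version generation rate, $\alpha$ is a Lyapunov exponent, and $\tau$ is an explicit function of the cuts of the time-averaged network. Under the same condition and uniform source updates, every node has mean version age $(\lambda_e/\alpha)\log n+O(1)$ and satisfies a central limit theorem, and we characterize when this leading constant equals that of permanent full connectivity. We compute the constants in closed form for a ring alternating with the fully connected network. An example shows that, without the gap condition, the version age of a node need not concentrate.

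## I. Introduction

Vehicles, drones and sensors often keep each other up to date by gossiping. Their links appear and disappear as they move, so good connectivity may be available only part of the time. A designer needs to know how much freshness is lost during the remaining time, and how much of it a sparse fallback topology can recover.

The age of information [2] measures freshness in units of time. The version age instead counts the source versions that a node has missed. Yates [3] showed that it is logarithmic in the number of nodes $n$ in the fully connected (FC) network. The ring is analyzed in [4]. In [5], the age in a static network is identified with a first passage time, which gives its order on graphs of bounded degree.

Srivastava, Maranzatto and Ulukus [1] let a CTMC with constant rates select the topology, with the FC network as one of its states. Their main theorem states that $N_0([0,T])=\Theta(\log n)$ with high probability, where $T$ is the time one update needs to reach all nodes and $N_0$ counts source versions. Their later work [6] treats two arbitrary topologies and rates that depend on $n$, and [7] treats cells served by a mobile drone. These results concern orders of growth. They do not give the constant in front of $\log n$, which is where the other topologies and the switching speed appear.

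Sharp constants are known for several static models. Janson [8] found them for the complete graph. Aldous [9], Chatterjee and Durrett [10], and Barbour and Reinert [11] studied local spreading combined with uniform long-range contacts. Flooding times and weighted diameters of sparse random graphs split into a growth term and a term due to poorly connected vertices [12], [13].

In this work, we find the constants for the model of [1], with constant CTMC rates and uniform source updates. Under a gap condition, which we verify for three classes of networks, we prove the following.

- Theorem 1 determines $N_0([0,T])$ for a uniformly random first recipient, and also the largest version age in the network. The error is $O_p(\sqrt{\log n})$, which is the optimal order. In two of the three classes the first recipient can be any fixed node.
- Theorem 2 determines the mean version age of every node up to $O(1)$ and gives a central limit theorem.
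- Theorem 3 characterizes when switching costs nothing in the leading constant of the mean version age.

For arbitrary topologies we give the optimal range of the flooding constant, and we show that from a fixed node there need not be a deterministic constant.

Several ideas come from the works above. We use the time reversal of [5]. We approximate the spread by a branching process of clusters and join a forward process to a backward one, as in [11]. The two-term form of Theorem 1 parallels [12], [13]. Our dyadic proof of the central limit theorem follows the approach to almost additive functionals in [14]. The additional difficulty here is that the branching process lives in a random environment, on graphs that need not converge as $n$ grows. We therefore need estimates that are uniform in the graphs and valid at random times.

## II. System Model

The source generates versions according to a Poisson process $N_0$ of rate $\lambda_e$. It sends its current version to each node of $\mathcal N=\{1,\dots,n\}$ at rate $\lambda_s/n$. The topology at time $t\in\mathbb R$ is $\xi(t)$, where $\xi$ is a stationary irreducible CTMC on $\{1,\dots,K\}$ whose generator does not depend on $n$. Its stationary law is $\pi$, and $p=\pi_1$.

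In topology $k$, node $i$ sends to node $j\ne i$ at rate $\lambda^{(k)}_{ij}$, where $\sum_j\lambda^{(k)}_{ij}\le\lambda$. The inequality allows isolated nodes. Topology 1 is FC, so $\lambda^{(1)}_{ij}=\lambda/(n-1)$. Given $\xi$, all Poisson processes are independent. Each node keeps the newest version it has seen. We write $\mathbb P_\xi$ and $\mathbb E_\xi$ for conditioning on $\xi$.

We call a transmission an *arrow*. An arrow between nodes is *local* if it occurs when $\xi\neq1$. Let $I_v(s,t)$ be the set of nodes reachable from $v$ along arrows with increasing times in $[s,t]$. Let $J_v(s,t)$ be the set of nodes from which $v$ is so reachable. Let $L_v(s,t)$ and $B_v(s,t)$ be the corresponding forward and backward sets when only local arrows are used. All four sets contain $v$.

For an update given to $v$ at time 0, let $T$ be the first time that $I_v(0,t)=\mathcal N$, and let $T_{1/2}$ be the first time that $|I_v(0,t)|\ge n/2$. Let $A_i$ be the smallest $t\ge 0$ such that the source sends to a node of $J_i(-t,0)$ at time $-t$. The stationary version age of node $i$ is
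$$X_i=N_0([-A_i,0]).\tag{1}$$
If all nodes are fresh at time 0, the version age at time $t$ has the law of $N_0([-\min(A_i,t),0])$. Hence it converges to $X_i$ in law, and its mean converges to $\mathbb E X_i$.

Put $\lambda'=\lambda n/(n-1)$ and define the *FC clock*
$$F(s,t)=\lambda'\int_s^t\mathbf 1\{\xi(r)=1\}\,dr .$$
Measured in this clock, every FC link has rate $1/n$. We write $dF$ for the associated measure.

The rates $\lambda_e,\lambda_s,\lambda$ are fixed, and $n\to\infty$. "With high probability" (w.h.p.) means with probability tending to 1, and $Y_n=O_p(y_n)$ means that $Y_n/y_n$ is tight. Positive constants $c,C$ may change from line to line, but do not depend on $n$, on nodes or on times. A family of random variables is *tame* if $\mathbb P[|Y|>x]\le Ce^{-cx}$ uniformly over the family.

We use two standard facts about finite CTMCs.

- **(E1)** If $\sum_k\pi_kf(k)<0$, then $\mathbb E\exp(a\int_0^tf(\xi(r))dr)\le Ce^{-ct}$ for some $a>0$. Indeed, the Perron eigenvalue of the generator plus $a\,\mathrm{diag}(f)$ vanishes at $a=0$ and has negative derivative there.
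- **(E2)** Let $w/\sqrt{\log n}\to\infty$. W.h.p., for all $k$ and $r$, every interval of length $r$ in $[0,C\log n]$ contains between $\pi_k(r-w)$ and $\pi_k(r+w)$ units of time in state $k$. This follows from the functional central limit theorem.

## III. Sharp Version Age Under Constant CTMC Rates

### A. Main Results

We measure the average and the largest local spread by
$$m(s,t)=\frac1n\sum_v\mathbb E_\xi|L_v(s,t)|=\frac1n\sum_v\mathbb E_\xi|B_v(s,t)|,$$
$$m^*(s,t)=\max_v\max\{\mathbb E_\xi|L_v(s,t)|,\ \mathbb E_\xi|B_v(s,t)|\}.\tag{2}$$
Each FC arrow restarts local spreading at a random node. This leads to
$$M(s,t)=\sum_{l\ge0}\ \int_{s<u_1<\dots<u_l<t}m(s,u_1)\,m(u_1,u_2)\cdots m(u_l,t)\,dF(u_1)\cdots dF(u_l),\tag{3}$$
where the term $l=0$ is $m(s,t)$. Let $G=\log M$. These quantities are functions of $\xi$ alone.

**Gap condition.** The incoming rates $\sum_i\lambda^{(k)}_{ij}$ are bounded uniformly in $n$, and there are $a,c,C>0$ such that
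$$\mathbb E\big[(m^*(0,t)/M(0,t))^a\big]\le Ce^{-ct}\quad\text{for all } n \text{ and } t\ge0.\tag{4}$$

Thus local arrows alone, from any node, spread an update exponentially more slowly than the whole network does. We fix a constant $\Lambda\ge2\lambda$ that bounds the incoming rates. Lemma 1 will show that the gap condition holds in each of the following classes.

- **(A)** One transitive group of permutations of $\mathcal N$ preserves the rates of every topology.
- **(B)** In the undirected union of topologies $2,\dots,K$, every ball of radius $r$ has at most $g(r)$ nodes, where $g$ does not depend on $n$ and $\log g(r)=o(r)$.
- **(C)** All incoming rates are at most $\lambda$, and $p>1/2$. The topologies are otherwise arbitrary.

Class (B) contains the four-state example of [1] (FC, ring, grid and disconnected) when the ring follows the rows of a wrap-around grid.

The growth of the informed set is governed by
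$$\alpha=\lim_{t\to\infty}\frac{\mathbb E\,G(0,t)}t,\qquad \sigma^2=\lim_{t\to\infty}\frac{\operatorname{Var}G(0,t)}t,\qquad t_n=\frac{\log n}\alpha.\tag{5}$$
Under the gap condition, Lemma 7 will show that the limits exist and that $|\alpha-\mathbb E\,G(0,t)/t|\le C/t$. So although $\alpha$ depends on the $n$-node topologies, any fixed accuracy is reached at a time horizon that does not grow with $n$.

The last nodes to be informed are governed by the time-averaged rates $\bar\lambda_{ij}=\sum_k\pi_k\lambda^{(k)}_{ij}$. Define
$$\kappa(S)=\sum_{i\notin S,\ j\in S}\bar\lambda_{ij},\qquad \tau=\max_{S_1,\dots,S_r}\ \frac{\log r}{\max_l\kappa(S_l)}.\tag{6}$$
The maximum is over all families of disjoint nonempty sets, each of size at most $n/2$.

**Theorem 1.** *Assume the gap condition. Give an update to a uniformly random node at time 0, and let the source send nothing further. Then*
$$N_0([0,T])=\lambda_e\Big(\frac{\log n}{\alpha}+\tau\Big)+O_p(\sqrt{\log n}).\tag{7}$$
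*In classes (A) and (B), the same holds for every fixed first recipient. Under the gap condition, the largest stationary version age $\max_iX_i$ also equals the right side of (7).*

No deterministic centering gives an error of smaller order, since given $T$ the left side of (7) is Poisson with mean $\lambda_eT$.

**Theorem 2.** *Assume the gap condition. Uniformly over the nodes $i$,*
$$\mathbb E X_i=\frac{\lambda_e}{\alpha}\log n+O(1),\tag{8}$$
$$\frac{X_i-\lambda_et_n}{\sqrt{(\lambda_e+\lambda_e^2\sigma^2/\alpha^2)\,t_n}}\ \Rightarrow\ \mathrm{Normal}(0,1).\tag{9}$$

The proofs use seven lemmas. The gap condition is assumed in Lemmas 2–7. Those lemmas use only the bound $\Lambda$ on outgoing and incoming local rates, so they also apply after reversing time and all arrows.

### B. Lemmas

**Lemma 1.** *Each of (A), (B) and (C) implies the gap condition.*

**Proof:** In (A), all nodes have the same incoming rate in a given topology, so this rate is at most $\lambda$. Also $m^*=m$. The identity $L_v(s,t)=\bigcup_{j\in L_v(s,u)}L_j(u,t)$ gives $m(s,t)\le m(s,u)m(u,t)$. The $l$th term of (3) is therefore at least $m(s,t)F(s,t)^l/l!$. Hence $m^*/M\le e^{-F}$, and (E1) applies.

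For the other two classes, note that $M\ge e^F$ because $m\ge1$. In (B), incoming rates are at most $\lambda g(1)$. The expected number of time-ordered paths of $l$ arrows in $[0,t]$ that start, or end, at a given node is at most $(\Lambda t)^l/l!$. This is at most $e^{-l}$ for $l\ge e^2\Lambda t$. Thus
$$m^*(0,t)\le g(\lceil e^2\Lambda t\rceil)+1\le Ce^{p\lambda t/2}.$$
Apply (E1) with $f(k)=p\lambda/2-\lambda\mathbf 1\{k=1\}$.

In (C), path counting gives $m^*(0,t)\le\exp(\lambda\int_0^t\mathbf 1\{\xi(r)\ne1\}dr)$. Apply (E1) with $f(k)=\lambda-2\lambda\mathbf 1\{k=1\}$. ∎

Next we define a *cluster process*, given $\xi$. A cluster born at time $r$ with root $j$ grows as $L_j(r,\cdot)$, using its own independent copy of the local arrows. Every member of every cluster gives birth to new clusters with intensity $dF$. Their roots are independent and uniform in $\mathcal N$.

Start with one cluster, rooted at $v$ at time $s$. Let $Z(t)$ be the sum of the cluster sizes, let $\mathcal F_t$ be the history of the process, and let $M_v(s,t)=\mathbb E_\xi Z(t)$. Splitting $Z$ by generation shows that $\frac1n\sum_vM_v=M$. Put
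$$\overline M(u,t)=\max_vM_v(u,t),\qquad \underline M(u,t)=1+\int_u^tM(r,t)\,dF(r),$$
$$U_v(t)=\int_0^tM_v(0,r)\,m^*(r,t)\,dF(r).$$

**Lemma 2.** *For $s\le u\le t$,*
$$F(u,t)\le G(s,t)-G(s,u)\le\Lambda(t-u),\qquad F(s,u)\le G(s,t)-G(u,t)\le\Lambda(u-s),\tag{10}$$
$$Z(u)\,\underline M(u,t)\le\mathbb E_\xi[Z(t)\mid\mathcal F_u]\le Z(u)\,\overline M(u,t),\tag{11}$$
$$\operatorname{Var}_\xi[Z(t)\mid\mathcal F_u]\le\Lambda Z(u)\int_u^t\overline M(u,r)\,\overline M(r,t)^2\,dr.\tag{12}$$
*For $s=0$, there is a coupling in which $|I_v(0,t)|\le Z(t)$ and, for all $j$ and $z$,*
$$\mathbb P_\xi[j\in I_v(0,t)]\le\mathbb P_\xi[j\in L_v(0,t)]+U_v(t)/n,\tag{13}$$
$$\mathbb P_\xi\big[\,|I_v(0,t)|<Z(t)\le z\,\big]\le z\,U_v(t)/n.\tag{14}$$

**Proof:** The process $Z$ increases by one with intensity between $Z\,dF$ and $\Lambda Z\,dt$. This gives the first half of (10). Reversing time and arrows preserves (3), which gives the second half.

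A cluster that equals $S$ at time $u$ contributes, together with its later descendants, the mean
$$\Psi_u(S)=\mathbb E_\xi|L_S(u,t)|+\int_u^t\mathbb E_\xi|L_S(u,r)|\,M(r,t)\,dF(r),\qquad L_S=\bigcup_{j\in S}L_j.$$
We have $\Psi_u(S)\ge|S|\underline M(u,t)$ and $0\le\Psi_u(S\cup\{j\})-\Psi_u(S)\le M_j(u,t)$. This proves (11).

The martingale $r\mapsto\mathbb E_\xi[Z(t)\mid\mathcal F_r]$ has finite variation. It is square integrable because $Z$ is dominated by a Yule process. Its jumps have size at most $\overline M(r,t)$ and occur at rate at most $\Lambda Z(r)$. Taking its expected quadratic variation gives (12).

For the coupling, represent each informed node by the cluster member through which it was first informed. From then on, the node uses that member's outgoing local arrows, and uses its births as FC arrows. This reproduces the gossip rates, since $\lambda'/n=\lambda/(n-1)$. Every informed node belongs to a cluster. If the clusters are disjoint at time $t$, every member is a representative, and $|I_v(0,t)|=Z(t)$.

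A cluster born at time $r>0$ contains a given node at time $t$ with probability at most $m^*(r,t)/n$. Births have mean intensity $M_v(0,r)\,dF(r)$, so (13) follows. For (14), reveal the clusters in order of birth, each with its evolution and its birth times up to $t$. The next birth time $r$ is then known, while the root and arrows of the next cluster are fresh. If the revealed clusters contain at most $z$ nodes, the next one meets them with probability at most $z\,m^*(r,t)/n$. Sum over births. ∎

We now collect the irregularity of $\xi$ in one function. Let $\phi=\max\{e^{-F},m^*/M\}$, and note that $\phi\ge1/M$. By (4), (E1) and Jensen's inequality, $\mathbb E\,\phi(0,t)^a\le Ce^{-ct}$ for some $a>0$. With these $a$ and $c$, fix
$$\delta=\frac{c}{4a},\qquad b_0=\frac{2\Lambda}\delta,\qquad b=1+2b_0,\qquad \varepsilon=\frac{\delta}{100b}.$$
For $s,u\ge0$ define
$$D(s)=1+\sup_{t\ge s}\,[\log\phi(s,t)+2\delta(t-s)],$$
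$$d(u)=\sup_{s\ge0}\,[D(s)-\varepsilon|s-u|],\qquad d^+(u)=\sup_{s\ge u}\,[D(s)-\varepsilon(s-u)].$$
By (10) and the monotonicity of $m^*$ in the interval,
$$\sup_{0\le s\le1}D(s)\le1+2\Lambda+\sup_{j=0,1,\dots}[\log\phi(0,j)+2\delta j].$$
Markov's inequality and a union bound show that this is tame. By stationarity and another union bound, $d(u)$ and $d^+(u)$ are tame for deterministic $u$.

The variable $d^+(\zeta)$ is also tame for every finite stopping time $\zeta$ of $\xi$. Indeed, by the strong Markov property, the law of the path after $\zeta$ has density at most $1/\min_k\pi_k$ with respect to the stationary law.

The function $d$ is $\varepsilon$-Lipschitz, and $d\ge d^+\ge1$. For $0\le s\le t$, the definitions give
$$\phi(s,t)\le\exp\big(\min\{d(s),d(t)\}-\delta(t-s)\big),\tag{15}$$
$$F(s,t)\ge\delta(t-s)-d^+(s).\tag{16}$$

The next lemma shows that $G$ is almost additive.

**Lemma 3.** *For $0\le s\le u\le t$,*
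$$\underline M(u,t)\ge e^{-bd(u)}M(u,t),\qquad\overline M(u,t)\le e^{bd(u)}M(u,t),\tag{17}$$
$$|G(s,t)-G(s,u)-G(u,t)|\le b\,d(u),\tag{18}$$
$$U_v(t)\le e^{bd(0)+bd(t)}M(0,t).\tag{19}$$
*In (17) and (18), $d(u)$ can be replaced by $d^+(u)$.*

**Proof:** Let $h=2d(u)/\delta$. If $t\le u+h$, then $M(u,t)\le e^{\Lambda h}\le e^{\Lambda h}\underline M(u,t)$. Otherwise, $F(u,u+h)\ge1$ by (15), and $M(r,t)\ge e^{-\Lambda h}M(u,t)$ for $r\in[u,u+h]$ by (10). In both cases $\underline M(u,t)\ge e^{-b_0d(u)}M(u,t)$. Averaging (11) then gives
$$M(s,u)M(u,t)\le e^{b_0d(u)}M(s,t).\tag{20}$$
Use $M_v(u,t)=\Psi_u(\{v\})$, then (20), then (15) with $b_0\varepsilon\le\delta/2$:
$$\frac{\overline M(u,t)}{M(u,t)}\le\phi(u,t)+\Lambda\int_u^t\phi(u,r)e^{b_0d(r)}dr\le(1+b_0)e^{(1+b_0)d(u)}\le e^{bd(u)}.$$
This proves (17), and (18) follows from (11). In the same way,
$$U_v(t)\le e^{bd(0)}M(0,t)\,\Lambda\int_0^t\phi(r,t)e^{b_0d(r)}dr\le e^{bd(0)+bd(t)}M(0,t).$$
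Finally, $d^+(u)$ is the value of $d(0)$ for the path shifted by $u$. Applying (17) to that path, and then (11), proves the last claim. ∎

For $\ell\ge0$, let $\theta_\ell$ be the first time that $G(0,t)=\ell$. By (10), this is a finite stopping time. Write $\rho=\theta_{(\log n)/2}$ and $\theta=\theta_{\log n}$.

**Lemma 4.** *The variables $d(\theta_\ell)$ are tame, uniformly in $\ell$.*

**Proof:** For an integer $j\ge0$, (10) and (16) give $\theta_{j+1}-\theta_j\le2d^+(\theta_j)/\delta$. Hence $D(s)\le2d^+(\theta_j)$ for $s\in[\theta_j,\theta_{j+1}]$. For such $s$, (10) also gives $|s-\theta_\ell|\ge(|j-\ell|-1)/\Lambda$. Therefore
$$d(\theta_\ell)\le\sup_{j\ge0}\big[2d^+(\theta_j)-\varepsilon(|j-\ell|-1)/\Lambda\big].$$
The $d^+(\theta_j)$ are uniformly tame, so a union bound completes the proof. ∎

**Lemma 5.** *For every $v$ and $x\ge0$, each of $I_v(0,\rho)$ and $J_v(0,\rho)$ has at least $\sqrt n\,e^{-3\Lambda x}$ nodes with probability at least $1-Ce^{-cx}$.*

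**Proof:** We may take $x$ larger than a fixed constant. By Lemma 4, it suffices to work given a path $\xi$ with $d(0),d(\rho)\le\varepsilon x$. If $\rho\le2x$, then $\sqrt n\le e^{2\Lambda x}$ and there is nothing to prove. Otherwise put $t=\rho-x>x$, so that $d(x),d(t)\le2\varepsilon x$.

We first bound $Z(t)$ from below. The variable $Z(x)$ dominates a Yule population, which is geometric with mean $e^{F(0,x)}\ge e^{(\delta-\varepsilon)x}$. Thus $Z(x)\ge e^{\delta x/2}$, except with probability at most $e^{-cx}$. By (12), (17), (18) and (15),
$$\operatorname{Var}_\xi[Z(t)\mid\mathcal F_x]\le\Lambda Z(x)M(x,t)^2\int_x^t\frac{e^{bd(x)+4bd(r)}}{M(x,r)}\,dr\le CZ(x)e^{6bd(x)}M(x,t)^2.$$
The conditional mean is at least $Z(x)e^{-bd(x)}M(x,t)$. On $\{Z(x)\ge e^{\delta x/2}\}$, Chebyshev's inequality shows that $Z(t)$ is below half of its conditional mean with probability at most $Ce^{16b\varepsilon x-\delta x/2}$. Hence, except with probability $Ce^{-cx}$,
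$$Z(t)\ge\tfrac12M(x,t)\ge\tfrac12e^{-2\Lambda x}\sqrt n\ge e^{-3\Lambda x}\sqrt n.$$

We next compare $Z(t)$ with the informed set. By (10) and (15),
$$M(0,t)\le\sqrt n\,e^{-F(t,\rho)}\le\sqrt n\,e^{(\varepsilon-\delta)x}.$$
Markov's inequality and (17) give $\mathbb P_\xi[Z(t)>\sqrt n]\le e^{((b+1)\varepsilon-\delta)x}$. By (14) and (19),
$$\mathbb P_\xi\big[|I_v(0,t)|<Z(t)\le\sqrt n\big]\le e^{((3b+1)\varepsilon-\delta)x}.$$
This proves the claim for $I_v$.

For $J_v$, keep $\xi$ fixed, reflect the interval $[0,\rho]$ and reverse the arrows. This reflects $F,m,m^*$ and $M$. The argument above, including the proof of (17)–(19), used only that $M(0,\rho)=\sqrt n$ and the following properties of $d$ on $[0,\rho]$: it is $\varepsilon$-Lipschitz, is at least 1, satisfies (15), and is at most $\varepsilon x$ at both ends. The reflected function has all these properties. ∎

**Lemma 6.** *For every first recipient $v$, $T_{1/2}-\theta$ is tame. Moreover, for $0\le t\le\theta$,*
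$$\mathbb E_\xi|I_v(0,t)|\le n\exp\big(bd(0)+d(\theta)-\delta(\theta-t)\big).\tag{21}$$

**Proof:** Inequality (21) follows from Lemma 2, (17) and (15), since $M(0,t)\le ne^{-F(t,\theta)}$. Together with Lemma 4 and Markov's inequality, it gives $\mathbb P[T_{1/2}\le\theta-x]\le Ce^{-cx}$.

For the upper tail, define stopping times $\rho<\rho'<\rho''$ as the first times at which
$$F(\rho,\rho')=28\Lambda x,\qquad M(\rho',\rho'')=\sqrt n.$$
Fix a node $j$, and let $I=I_v(0,\rho)$ and $J=J_j(\rho',\rho'')$. By Lemma 5 and the strong Markov property at $\rho'$, both sets have at least $\sqrt n\,e^{-3\Lambda x}$ nodes, except with probability $Ce^{-cx}$. Given $\xi$, they are independent of the arrows in $(\rho,\rho')$.

Fix two such sets, and let $Y$ be the time, in the FC clock, that fresh FC arrows need to connect $I$ to $J$. Put $k_1=\lceil n/(2|J|)\rceil\le n/|J|$. A set of size $k<k_1$ grows at rate $k(n-k)/n\ge k/2$. A set of size at least $k_1$ that is disjoint from $J$ hits $J$ at rate at least $1/2$. Since $2k/(2k-1)\le(k+1)/k$,
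$$\mathbb E\,e^{Y/4}\le2\prod_{|I|\le k<k_1}\frac{2k}{2k-1}\le2\max\{1,k_1/|I|\}\le2e^{6\Lambda x}.$$
So $\mathbb P[Y>28\Lambda x]\le2e^{-\Lambda x}$, and $\mathbb P[j\notin I_v(0,\rho'')]\le Ce^{-cx}$. Averaging over $j$ gives $\mathbb P[T_{1/2}>\rho'']\le Ce^{-cx}$.

Except with probability $Ce^{-cx}$, the function $d^+$ is at most $x$ at each of $\rho,\rho'$ and $\theta$. On this event (16) gives $\rho'-\rho\le Cx$. Then (10) and Lemma 3 give $G(0,\rho'')\le\log n+Cx$. Applying (10) and (16) from time $\theta$ yields $\rho''\le\theta+Cx$. ∎

**Lemma 7.** *The limits in (5) exist, $p\lambda\le\alpha\le\Lambda$, and*
$$|\mathbb E\,G(0,t)-\alpha t|\le C,\qquad\operatorname{Var}G(0,t)\le Ct,\qquad\mathbb E\,\theta=t_n+O(1).\tag{22}$$
*Along any subsequence on which $(\alpha,\sigma)\to(\alpha_0,\sigma_0)$, we have $(\theta-t_n)/\sqrt{t_n}\Rightarrow\mathrm{Normal}(0,\sigma_0^2/\alpha_0^2)$.*

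**Proof:** After time $s$, couple $\xi$ with a stationary copy that is independent of the past, so that the two agree after a tame meeting time. Let $G'$ be computed from the copy on $[s,s+t]$. By (10), $G'-G(s,s+t)$ is tame. Lemma 3 then gives
$$G(0,s+t)=G(0,s)+G'+\text{a tame error},\tag{23}$$
where $G'$ is independent of $G(0,s)$ and has the law of $G(0,t)$.

*Mean and variance.* By (23), $\mathbb E\,G(0,t)$ is additive up to a constant. Fekete's lemma, applied in both directions, gives $\alpha$ and the first bound in (22). The range of $\alpha$ follows from (10).

Let $V(t)\le\Lambda t$ be the standard deviation of $G(0,t)$. By (23), $|V(s+t)-(V(s)^2+V(t)^2)^{1/2}|\le C$. In particular,
$$\big|V(2t)/\sqrt{2t}-V(t)/\sqrt t\big|\le C/\sqrt t.\tag{24}$$
Summing over dyadic scales gives $V(t)\le C\sqrt t$. Hence $y_i=V(i)^2$ satisfies $y_{i+j}\le y_i+y_j+C\sqrt{i+j}$. For a nonnegative sequence with this property, $y_i/i$ converges [15]. By (10) the limit extends to real times, so $\sigma$ exists. Now (24) gives $|V(t)/\sqrt t-\sigma|\le C/\sqrt t$.

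*Central limit theorem.* Let $\mu_t$ be the law of $(G(0,t)-\mathbb E\,G(0,t))/\sqrt t$. Let $\Phi\mu$ be the law of $(Y+Y')/\sqrt2$ for independent $Y,Y'$ with law $\mu$. On centered laws, $\Phi$ does not increase the Wasserstein distance $W_2$. By (23), $W_2(\mu_{2t},\Phi\mu_t)\le C/\sqrt t$. Therefore $W_2(\mu_t,\Phi^j\mu_s)\le C/\sqrt s$ when $t=2^js$.

Let $t=t(n)\to\infty$, and choose such an $s$ in $[t^{1/4},2t^{1/4})$. Then $\Phi^j\mu_s$ is the law of a sum of independent centered terms, each bounded by $\Lambda s/\sqrt t\to0$, with total variance $\sigma^2+o(1)$. Lindeberg's theorem gives $(G(0,t)-\alpha t)/\sqrt t\Rightarrow\mathrm{Normal}(0,\sigma_0^2)$. To obtain the limit law of $\theta$, take $t=t_n+y\sqrt{t_n}$ and use $\{\theta\le t\}=\{G(0,t)\ge\log n\}$.

*Mean of $\theta$.* Let $\zeta=\min(\theta,h)$ for a deterministic $h$. Lemma 3 gives $\mathbb E\,G(0,h)=\mathbb E\,G(0,\zeta)+\mathbb E\,G(\zeta,h)+O(1)$. The coupling, started at $\zeta$, gives $\mathbb E\,G(\zeta,h)=\alpha(h-\mathbb E\zeta)+O(1)$. Thus $\alpha\,\mathbb E\zeta=\mathbb E\,G(0,\zeta)+O(1)$. Let $h\to\infty$ and use monotone convergence. ∎

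### C. Proofs of the Theorems

**Proof of Theorem 1:** Fix any $w$ with $w/\sqrt{\log n}\to\infty$ and $w=o(\log n)$, and work on the event in (E2). We show that $|T-t_n-\tau|\le Cw$ w.h.p. Since $w$ is arbitrary, this gives $T=t_n+\tau+O_p(\sqrt{\log n})$. Then (7) follows because $N_0$ is independent of $T$.

The FC state ensures that $\kappa(S)\ge p\lambda|S|/2$ for $|S|\le n/2$, and singletons have $\kappa\le\Lambda$. Hence
$$\frac{\log n}\Lambda\le\tau\le\frac{2\log n}{p\lambda}.$$
Put $R=\lceil4\Lambda/(p\lambda)\rceil$.

*Step 1: counting poorly connected nodes.* Call $\{i,j\}$ heavy if $\bar\lambda_{ij}+\bar\lambda_{ji}\ge1/\log n$. The graph of heavy pairs has degree at most $2\Lambda\log n$. Among the sets that contain $v$, have at most $R$ nodes and are connected in this graph, let $S_v$ minimize $\kappa$. Put $\beta_v=\kappa(S_v)\in[p\lambda/2,\Lambda]$.

Each $S_v$ meets $S_u$ for at most $(\log n)^C$ nodes $u$. List the nodes in increasing order of $\beta_v$. Among the sets of the first $j$ nodes, we can greedily choose at least $j/(\log n)^C$ disjoint ones. By (6), the $j$th node $v$ satisfies $j/(\log n)^C\le e^{\beta_v\tau}$. Summing over $j$ gives
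$$\sum_ve^{-\beta_v\tau}\le(\log n)^C.\tag{25}$$
Also, any set $S\ni v$ with $|S|\le R$ satisfies
$$\kappa(S)\ge\beta_v-R^2/\log n.\tag{26}$$
To see this, take the heavy component of $v$ inside $S$. Every link entering that component either enters $S$ or is one of at most $R^2$ links that are not heavy.

*Step 2: upper bound.* Put $s_1=t_n+w$, $s_2=s_1+2w$ and $s_3=s_2+\tau+(R+1)w$. By Lemmas 6 and 7, w.h.p. at least $n/2$ nodes are informed at time $s_1$, whichever node was first.

Given $\xi$, explore $J_v(\cdot,s_3)$ backward until time $s_2$. Let $\gamma_v=\beta_v-(R^2+1)/\log n$. When the explored set is $S$, (E2) shows that it stays unchanged for a further time $r$ with probability at most $e^{-\kappa(S)(r-w)}$. By (26), each of the first $R-1$ waiting times is conditionally dominated by $w$ plus an exponential variable of rate $\gamma_v+1/\log n$.

From size $R$ to size $\lceil\log n\rceil$, use only FC arrows. In the FC clock, a set of size $k$ grows at rate at least $k/2$. By (E2), the duration of this whole stage is dominated by $w$ plus a sum of independent exponential variables of rates $p\lambda k/2$.

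Within the window, the time to reach $\log n$ nodes is therefore dominated by $Rw+Y_v$, where
$$\mathbb E\,e^{\gamma_vY_v}\le(1+\Lambda\log n)^{R}\prod_{k=R}^{\lceil\log n\rceil}\Big(1-\frac R{2k}\Big)^{-1}\le(\log n)^C.$$
By Markov's inequality and (25),
$$\sum_v\mathbb P_\xi\big[|J_v(s_2,s_3)|<\log n\big]\le(\log n)^C\sum_ve^{-\gamma_v(\tau+w)}\le(\log n)^Ce^{-p\lambda w/2}\to0.$$

Finally, $F(s_1,s_2)\ge p\lambda w$. Suppose that $J_v(s_2,s_3)$ has at least $\log n$ nodes and is disjoint from the set informed at $s_1$. It then receives no arrow from that set during $(s_1,s_2)$ with probability at most $e^{-p\lambda w(\log n)/2}=o(1/n)$. A union bound over $v$ gives $T\le s_3$ w.h.p.

*Step 3: lower bound.* Let $S_1,\dots,S_r$ attain (6), and let $\kappa^*=\max_l\kappa(S_l)$. Then $p\lambda/2\le\kappa^*=(\log r)/\tau\le\Lambda$. It follows that $|S_l|\le R$ and $r\ge n^c$.

Put $s_0=t_n-w$. By (22), w.h.p. $M(0,s_0)\le ne^{-\alpha w/2}$. Since $d(0)$ and $d(s_0)$ are tame, (15) and (19) show that w.h.p. both $m^*(0,s_0)$ and $\max_vU_v(s_0)$ are at most $ne^{-cw}$. For such $\xi$ and every node $j$, (13) gives
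$$\frac1n\sum_v\mathbb P_\xi[j\in I_v(0,s_0)]\le2e^{-cw}.\tag{27}$$
So, for a uniform first recipient, w.h.p. at least $r/2$ of the sets $S_l$ are entirely uninformed at time $s_0$.

Given $\xi$, the arrows entering different sets are independent. By (E2), each set receives no arrow from outside during $[s_0,s_0+\tau-2w]$ with probability at least $e^{-\kappa^*(\tau-w)}=e^{\kappa^*w}/r$. Since $e^{\kappa^*w}\to\infty$, w.h.p. one of the uninformed sets receives none. Thus $T\ge t_n+\tau-3w$ w.h.p.

In class (A), the law of $T$ does not depend on the first recipient. In class (B), use (13) for a fixed $v$. Its first terms sum over $j$ to at most $m^*(0,s_0)\le g(\lceil e^2\Lambda s_0\rceil)+1=n^{o(1)}=o(r)$. So again at least $r/2$ sets are uninformed at $s_0$ w.h.p., and the bound follows.

*Step 4: the largest version age.* Let $T'$ be the first time at which every node has received, directly or indirectly, a packet sent by the source after time 0. By stationarity, $\max_iA_i$ has the law of $T'$. Following only the first packet, Step 2 gives $T'\le t_n+\tau+Cw$ w.h.p.

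For the lower bound, (27) shows that a given node is reached by time $s_0$ with probability at most $2\lambda_ss_0e^{-cw}=o(1)$. Forbidding source arrows into $S_l$ multiplies its survival probability in Step 3 by $1-o(1)$. Hence Step 3 applies to $T'$, and (1) completes the proof. ∎

**Proof of Theorem 2:** Reverse time and all arrows. The reversed CTMC is stationary and irreducible. The values of $F,m,m^*,M$ on $[0,t]$ in the reversed network are those on $[-t,0]$ in the original one. So the reversed network satisfies the gap condition, with the same $\alpha$ and $\sigma$.

In this network, $A_i$ is the first point of a process with conditional intensity $\lambda_s|I_i(0,t)|/n$. After $T_{1/2}$, this intensity is at least $\lambda_s/2$. In the other direction, (21) gives
$$\mathbb P_\xi[A_i\le\theta-x]\le\frac{\lambda_s}\delta\,e^{bd(0)+d(\theta)-\delta x}.$$
By Lemmas 4 and 6, $A_i-\theta$ is tame. Hence $\mathbb E X_i=\lambda_e\mathbb EA_i=\lambda_et_n+O(1)$ by (22).

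Given $A_i$, the variable $X_i$ is Poisson with mean $\lambda_eA_i$, and $A_i/t_n\to1$ in probability. Thus $(X_i-\lambda_eA_i)/\sqrt{t_n}$ is asymptotically $\mathrm{Normal}(0,\lambda_e)$ and asymptotically independent of $(A_i-t_n)/\sqrt{t_n}$. Lemma 7 gives (9) along every subsequence on which $(\alpha,\sigma)$ converges. These parameters are bounded, so (9) holds along the full sequence. ∎

## IV. Effect of the Other Topologies on the Leading Constant

### A. When Switching Costs Nothing

The static FC network has $\alpha=\lambda'$, and hence mean version age $(\lambda_e/\lambda)\log n+O(1)$. To decide when switching preserves this leading constant, define $\Delta=\sum_{k\ge2}\Delta_k$, where
$$\Delta_k=\frac1n\sum_i\Big[\lambda-\sum_j\lambda_{ij}^{(k)}+\frac1\lambda\sum_j\big(\lambda_{ij}^{(k)}\big)^2\Big].$$
If every node splits the rate $\lambda$ equally among its neighbors, then $\Delta_k$ is the average over nodes of $\lambda/\max(1,\text{degree})$.

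**Theorem 3.** *Assume the gap condition. Then $\mathbb EX_i\sim(\lambda_e/\lambda)\log n$ if and only if $\Delta\to0$.*

For example, alternating the FC network with a hypercube leaves the leading constant unchanged for every $p>0$. Alternating it with a ring or a grid strictly increases the constant.

**Proof:** By (8), we must show that $\alpha\to\lambda$ if and only if $\Delta\to0$. When $\xi(t)=k\ne1$, we have $\partial_tm(s,t)=\lambda m(s,t)-\Gamma(s,t)$, where
$$\Gamma(s,t)=\frac1n\sum_v\mathbb E_\xi\sum_{i\in L_v(s,t)}\Big[\lambda-\sum_j\lambda^{(k)}_{ij}+\sum_{j\in L_v(s,t)}\lambda^{(k)}_{ij}\Big]\ge0.$$
By (3), $M(0,t)=m(0,t)+\int_0^tM(0,s)m(s,t)\,dF(s)$. Differentiating gives $\partial_tG(0,t)=\lambda'$ in state 1. In the other states it gives
$$\partial_tG(0,t)=\lambda-\frac{\Gamma(0,t)+\int_0^tM(0,s)\Gamma(s,t)\,dF(s)}{M(0,t)}.\tag{28}$$

Fix $k\ge2$ and $t\ge3$. With probability at least $c$, the CTMC is in state 1 throughout $[t-3,t-2]$ and in state $k$ throughout $[t-1,t]$. For $s\in[t-3,t-2]$, we then have $\mathbb P_\xi[j\in L_v(s,t)]\ge1-e^{-\lambda^{(k)}_{vj}}\ge c\lambda^{(k)}_{vj}$. Keeping only the term $i=v$ gives $\Gamma(s,t)\ge c\Delta_k$. Also $M(0,s)\ge e^{-3\Lambda}M(0,t)$. Averaging (28) yields $\alpha\le\lambda'-c\Delta$, which proves necessity.

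For sufficiency, fix $h$ and consider $0\le s\le t\le h$. Let $W_{ij}=\sum_{k\ge2}(\lambda^{(k)}_{ij}+\lambda^{(k)}_{ji})$ and $H=e^{hW}$. The matrix $W$ is symmetric, with zero diagonal and bounded row sums. Path counting gives
$$\mathbb P_\xi[i\in L_v(s,t)]\le H_{vi},\qquad\mathbb P_\xi[i,j\in L_v(s,t)]\le\sum_uH_{vu}H_{ui}H_{uj}.$$
For the second bound, split the first-arrival paths to $i$ and $j$ at their last common node $u$. The three pieces use distinct links, whose arrows are independent.

In the Frobenius norm, $\|e^{2hW}-\mathrm{Id}\|\le C_h\|W\|$ and $\|W\|^2\le Cn\Delta$. By the Cauchy–Schwarz inequality,
$$\Gamma(s,t)\le C_h\Delta+\frac{C_h}n\sum_{i,j}W_{ij}\,(e^{2hW}-\mathrm{Id})_{ij}\le C_h\Delta.$$
Now (28) and (22) give $\alpha\ge\lambda-C_h\Delta-C/h$. Let $n\to\infty$ and then $h\to\infty$. ∎

### B. The Ring in Closed Form

**Corollary 1.** *Let $K=2$, and let topology 2 be the ring, with rate $\lambda/2$ in each direction. Let $q_1,q_2$ be the rates of leaving the two states, so that $p=q_2/(q_1+q_2)$. Define*
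$$\psi(y)=\Big(\frac y{1+y}\Big)^{q_1/\lambda}e^{-q_2y/\lambda},\qquad\alpha_{\rm R}=\lambda\Big(p+(1-p)\frac{\int_0^\infty\psi(y)(1+y)^{-1}dy}{\int_0^\infty\psi(y)\,dy}\Big).$$
*Then, for every node and every first recipient,*
$$\mathbb EX_i=\frac{\lambda_e}{\alpha_{\rm R}}\log n+O(1),\qquad N_0([0,T])=\lambda_e\Big(\frac1{\alpha_{\rm R}}+\frac1\lambda\Big)\log n+O_p(\sqrt{\log n}).$$

**Proof:** The network is in class (A). In both topologies, every nonempty proper subset has incoming rate at least $\lambda$, with equality for singletons. Hence $\tau=(\log n)/\lambda$. It remains to show that $\alpha=\alpha_{\rm R}+O(1/\log n)$.

Let $m_\infty(s,t)=1+\lambda\int_s^t\mathbf 1\{\xi(r)=2\}dr$, and define $M_\infty$ from $m_\infty$ by (3). On the ring, $|L_v(s,t)|$ is one plus a Poisson variable of mean $m_\infty(s,t)-1$, truncated at $n$. Thus $0\le m_\infty-m\le2^{1-n}e^{\lambda t}$ on subintervals of $[0,t]$. Comparing (3) term by term gives $0\le M_\infty(0,t)-M(0,t)\le2^{1-n}e^{Ct}$, which is $o(1)$ at $t=\log n$.

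Put $P(t)=1+\int_0^tM_\infty(0,s)\,dF(s)$. In state 1, $\dot M_\infty=\dot P=\lambda'M_\infty$. In state 2, $\dot M_\infty=\lambda P$ and $\dot P=0$. So $y=M_\infty/P-1$ satisfies $\dot y=-\lambda'y(1+y)$ in state 1 and $\dot y=\lambda$ in state 2. The stationary equations for the densities $f_1,f_2$ of $(y,\xi)$ are
$$(\lambda f_2)'=q_1f_1-q_2f_2=\big(\lambda'y(1+y)f_1\big)'.$$
They have the integrable solution
$$\lambda f_2=\lambda'y(1+y)f_1\ \propto\ \Big(\frac y{1+y}\Big)^{q_1/\lambda'}e^{-q_2y/\lambda},$$
whose fluxes vanish at $0$ and $\infty$.

Draw $(y_0,\xi(0))$ from this law, and start the linear system at $(1+y_0,1)$. Its first coordinate lies between $M_\infty$ and $(1+y_0)M_\infty$. The logarithmic derivative of that coordinate is $\lambda'$ in state 1 and $\lambda/(1+y)$ in state 2, so its mean is $\alpha_{\rm R}+O(1/n)$. Since $\mathbb E\log(1+y_0)=O(1)$, we get $\mathbb E\,G(0,\log n)=\alpha_{\rm R}\log n+O(1)$. Compare this with (22). ∎

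Take $\lambda_e=\lambda=1$ and $q_1=q_2=q$. As $q\to0$, the normalized density $\psi$ escapes to infinity. As $q\to\infty$, it concentrates at $(\sqrt5-1)/2$. At $q=1$, integration by parts gives $\alpha_{\rm R}=g_0/(2-2g_0)$, where $g_0=\int_0^\infty e^{-y}(1+y)^{-1}dy\approx0.5963$. The table lists the resulting coefficients of $\log n$. The limits in $q$ are taken after $n\to\infty$.

| | $q\to0$ | $q=1$ | $q\to\infty$ | always FC |
|---|---|---|---|---|
| $\mathbb EX_i$ | $2$ | $1.354$ | $\sqrt5-1$ | $1$ |
| $N_0([0,T])$ | $3$ | $2.354$ | $\sqrt5$ | $2$ |

The first three columns have the same time-averaged network. That network therefore determines $\tau$, but not $\alpha$.

### C. Arbitrary Topologies

We now drop the gap condition.

**Proposition 1.** *For arbitrary topologies $2,\dots,K$, any first recipient and any $\eta>0$, w.h.p.*
$$\frac{2\lambda_e}\lambda-\eta\le\frac{N_0([0,T])}{\log n}\le\frac{2\lambda_e}{p\lambda}+\eta.$$
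*Both constants are attained.*

**Proof:** The upper bound is the argument of [1] with its constants retained. In the FC clock, flooding by FC arrows takes a sum of independent exponential variables of rates $k(n-k)/n$. This sum has mean $2\log n+O(1)$ and bounded variance. Now use (E2). The same computation shows that the upper constant is attained if all other topologies are disconnected, and the lower constant if all are FC.

For the lower bound, put $t=(\log n-2\log\log n)/\lambda$. Since $\mathbb E|I_v(0,t)|\le e^{\lambda t}$, w.h.p. the uninformed set $S$ at time $t$ has at least $n-n/\log n$ nodes. Given $\xi$, node $j$ receives no arrow in $[t,2t]$ with probability $e^{-h_j}$, independently over $j$, where $\sum_jh_j\le n\lambda t$. By Jensen's inequality,
$$\sum_{j\in S}e^{-h_j}\ge|S|\,e^{-n\lambda t/|S|}\ge c\log^2n.$$
Hence $T>2t$ w.h.p. ∎

**Proposition 2.** *For every two-state CTMC with $p<1/2$, there is a second topology with symmetric rates for which neither $X_1/\log n$ nor $N_0([0,T])/\log n$, with first recipient 1, is within $o(1)$ of a deterministic sequence w.h.p.*

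In particular, Theorem 2 fails if the threshold $1/2$ in class (C) is lowered.

**Proof:** Rescale time so that $\lambda=1$. Choose a set $Q\not\ni1$ of $\lfloor\sqrt n\rfloor$ nodes. In topology 2, give each link inside $Q$ the rate $1/|Q|$. Join node 1 to each node of $Q$, in both directions, at rate $1/(|Q|\log n)$. Leave all other nodes isolated. Put
$$x=\frac1p,\qquad y=\frac1{2p}+\frac1{2(1-p)}<x,$$
and fix $0<\eta<(x-y)/4$. We use (E2) throughout.

With probability at least $e^{-3x}$, node 1 sends no local arrow before time $3x\log n$. Let $s=(x-\eta)(\log n)/2$. By time $s$, FC arrows alone reach at most $n^{1/2-p\eta/2+o(1)}$ nodes in conditional mean, so w.h.p. they miss $Q$. Even if all of $Q$ is then informed for free, w.h.p. at most $n^{1-c}$ nodes are informed at time $2s$. The remaining isolated nodes need a further time $(x-o(1))\log n$. Hence $T\ge(2x-2\eta)\log n$ with probability bounded away from zero.

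Also with probability bounded away from zero, node 1 sends a local arrow before time $\eta(\log n)/2$. Local arrows then inform half of $Q$ within time $(1+o(1))\log n/(2(1-p))$. FC arrows raise the count to $n/2$ within a further $(1+o(1))\log n/(2p)$, and to $n$ within a further $(1+o(1))\log n/p$. Each estimate holds w.h.p., because in the clock of the relevant state the stage is dominated by a sum of independent exponential variables with bounded total variance. In this case $T_{1/2}\le(y+\eta)\log n$ and $T\le(x+y+\eta)\log n$.

The network is its own time reversal in law. By the intensity description of $A_1$ in the proof of Theorem 2, the two cases give $A_1\ge(x-\eta)\log n$ and $A_1\le(y+2\eta)\log n$, respectively, up to events of vanishing probability. The law of large numbers for $N_0$ transfers both separations to the version counts. ∎

## V. Conclusion

We considered gossip networks that switch at constant rates and are fully connected part of the time. Under the gap condition, we replaced the $\Theta(\log n)$ estimate of [1] by an asymptotic formula whose error has optimal order. The formula holds for a uniformly random first recipient, and for every first recipient in classes (A) and (B). One of its terms is a growth time that depends on the switching dynamics. The other is a completion time that depends only on time-averaged cuts. The growth term also gives the mean version age of each node up to a constant. Without the gap condition, the flooding time from a fixed node and the version age of that node can remain random at leading order. Describing their laws in that case, and finding the constants when the CTMC rates depend on $n$, are left open.

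## References

[1] A. Srivastava, T. J. Maranzatto, and S. Ulukus. Age of gossip with time-varying topologies. In *IEEE ISIT*, 2025. arXiv:2411.04114.

[2] S. K. Kaul, R. D. Yates, and M. Gruteser. Real-time status: How often should one update? In *IEEE Infocom*, 2012.

[3] R. D. Yates. The age of gossip in networks. In *IEEE ISIT*, 2021.

[4] B. Buyukates, M. Bastopcu, and S. Ulukus. Version age of information in clustered gossip networks. *IEEE Journal on Selected Areas in Information Theory*, 3(1):85–97, 2022.

[5] T. J. Maranzatto and M. Michelen. Age of gossip from connective properties via first passage percolation. *IEEE Transactions on Information Theory*, 71(11):9019–9027, 2025.

[6] A. Srivastava, T. J. Maranzatto, and S. Ulukus. Information freshness in dynamic gossip networks. arXiv:2504.18504.

[7] A. Srivastava and S. Ulukus. Age of gossip with cellular drone mobility. arXiv:2601.05983.

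[8] S. Janson. One, two and three times $\log n/n$ for paths in a complete graph with random weights. *Combinatorics, Probability and Computing*, 8(4):347–361, 1999.

[9] D. J. Aldous. When knowing early matters: Gossip, percolation and Nash equilibria. arXiv:1005.4846.

[10] S. Chatterjee and R. Durrett. Asymptotic behavior of Aldous' gossip process. arXiv:1005.1608.

[11] A. D. Barbour and G. Reinert. Asymptotic behaviour of gossip processes and small world networks. arXiv:1202.5895.

[12] H. Amini, M. Draief, and M. Lelarge. Flooding in weighted random graphs. arXiv:1011.5994.

[13] J. Ding, J. H. Kim, E. Lubetzky, and Y. Peres. Diameters in supercritical random graphs via first passage percolation. arXiv:0906.1840.

[14] P. Mathieu and A. Sisto. Deviation inequalities and CLT for random walks on acylindrically hyperbolic groups. arXiv:1411.7865.

[15] N. G. de Bruijn and P. Erdős. Some linear and some quadratic recursion formulas II. *Indagationes Mathematicae*, 14:152–163, 1952.
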